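# Multiperiod Portfolio Optimization with Many Risky Assets, Transaction Costs, and Gaussian Forecasts

Claude

*Autonomous unpublished manuscript*

## Abstract

DeMiguel, Mei, and Nogales solved the multiperiod mean-variance problem with many assets and proportional transaction costs when price changes are iid. We extend their theorem to expected price changes that follow a Gaussian process, with an error term that is zero in their case. The covariance matrix is constant and is written as diagonal plus rank $k$, and costs are charged asset by asset. We study a policy that solves one concave program per period, built from single-asset problems. Its utility loss has an explicit bound that depends on $k$ and on the size of forecast revisions, but not otherwise on the number of assets $N$. Suppose further that costs are proportional and bounded, the horizon and $k$ are fixed, the factors are pervasive, and forecast revisions are of bounded size, nondegenerate, and non-reversing. Then the loss on the entire portfolio is $O(1/N)$, and the policy's no-trade region lies within $O(N^{-1/2})$ of the optimal one.

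**Keywords:** Portfolio optimization, predictability, no-trade region, factor model.

**JEL Classification:** G11, C61.

## 1 Introduction

Gârleanu and Pedersen (2013), G&P hereafter, showed how a mean-variance investor should trade many assets with predictable price changes when transaction costs are quadratic. Bid-ask spreads and commissions, however, are proportional to the amount traded. They give rise to a no-trade region, and finding this region by dynamic programming requires at least one state variable per asset.

With one risky asset the region is an interval; see Constantinides (1979) and Davis and Norman (1990). De Lataillade, Deremble, Potters, and Bouchaud (2012) and Martin (2012) study how it depends on forecasts.

With many assets, explicit solutions have mostly required constant investment opportunities. Liu (2004) finds a box for uncorrelated assets, and Dybvig (2005) finds a parallelogram for a single period. DeMiguel, Mei, and Nogales (2014), DMN hereafter, allow correlation and many periods. Their Theorem 1 states that, with iid price changes, the investor trades once, the no-trade region is a parallelogram, and one quadratic program gives the trade.

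Less is known when correlation and predictability are both present. Lynch and Tan (2010) solve a two-asset model numerically. Brown and Smith (2011) and Mei and Nogales (2018) propose policies for many assets and assess them with simulated dual bounds. Possamaï, Soner, and Touzi (2015) reduce the small-cost limit to a free-boundary problem that is still $N$-dimensional.

This paper removes the iid assumption from the theorem of DMN. Expected price changes may follow any Gaussian process, and forecasts may be correlated across assets. Since even the single-asset problem then has no known closed form, we aim to reduce the $N$-asset problem to single-asset problems. There are two contributions.

The first is a reduction with an explicit error, for proportional and power costs charged asset by asset. If the covariance matrix is diagonal plus rank $k$, the optimal policy is close to $N$ single-asset policies coordinated by one concave program. Re-solving this program each period gives a nearly optimal policy. For a given size of forecast revisions, the error in *total* utility is $O(k)$ whatever the number of assets. The error per period is also bounded uniformly in the horizon if the discount rate is positive. With iid price changes the error is zero, and we recover the theorem of DMN.

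The second is that the re-solving policy becomes exact in large markets. Fix the horizon and the number of factors, and let the factors be pervasive. Let costs be proportional and bounded, and let forecast revisions be of bounded size, nondegenerate, and non-reversing. Then the total loss is $O(1/N)$, which is $O(1/N^2)$ per asset, and the distance between the computed and optimal no-trade regions tends to zero.

The closest work is Emschwiller, Petit, and Bouchaud (2021), who proposed treating assets separately and coupling them through their factor exposure. They derive an approximation for one factor, position caps, and a risk penalty divided by $N$, and conjecture that it is exact for large portfolios. We prove a statement of this kind in a different model, with no caps and with factor risk not scaled down.

Relaxing and re-solving is a standard method for weakly coupled dynamic programs; see Adelman and Mersereau (2008) for the relaxation. For $N$ independent subproblems, Brown and Zhang (2025) obtain a total loss of $O(\sqrt N)$, and Gast, Gaujal, and Yan (2024) obtain $O(1)$ under nondegeneracy. Yan and Reiffers-Masson (2023) give bounds for convex problems in terms of the noise variance. Jackson and Lacker (2023) bound the cost of decentralized control by a sum of squared cross-derivatives, whose analogue here is of order $N^2$.

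Our proofs borrow two further ideas. One is to reveal a shock gradually, as in Gaussian interpolation and the stochastic localization of Eldan (2013). The other, familiar from small-noise control (Fleming, 1971), is that a certainty-equivalent feedback can be much more accurate than the certainty-equivalent value.

Section 2 sets out the model. Section 3 gives the general theorem, Section 4 treats large markets, and Section 5 concludes. Appendix A contains the proofs.

## 2 General Framework

There are $N$ risky assets and $T\ge2$ periods. The discount rate is $\rho\in[0,1)$, and $\beta=1-\rho$. Let $\varepsilon_2,\dots,\varepsilon_T$ be independent standard Gaussian vectors of any finite dimension. At period $t$ the investor knows $\varepsilon_2,\dots,\varepsilon_t$, and $E_t$ is the corresponding conditional expectation. We write $|x|$ for the Euclidean norm and $|x|_\Sigma^2=x^\top\Sigma x$.

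**Assumption 1.** *Given the information at period $t$, the next excess price changes have a constant positive definite covariance matrix $\Sigma$ and mean*
$$\mu_t=\bar\mu_t+\sum_{r=2}^t\Psi_{t,r}\varepsilon_r,$$
*where $\bar\mu_t$ and $\Psi_{t,r}$ are deterministic.*

Price changes themselves need not be Gaussian. Starting from $x_0$, the investor chooses adapted square-integrable share holdings to maximize
$$U(x)=E\sum_{t=1}^T\Big[\beta^t\Big(x_t^\top\mu_t-\frac\gamma2|x_t|_\Sigma^2\Big)-\beta^{t-1}\sum_{i=1}^Nc_i(x_{it}-x_{i,t-1})\Big].\tag{1}$$
Here $\gamma>0$ and $c_i(u)=\kappa_i|u|+\nu_i|u|^p$, with $\kappa_i,\nu_i\ge0$ and $p\in(1,2]$. Costs are *proportional* if every $\nu_i=0$. By strong concavity there is a unique optimal policy $x^O$. The Markowitz target is $x_t^*=\Sigma^{-1}\mu_t/\gamma$.

**Size of forecast revisions.** Choose $\sigma\ge0$ and $\phi\in[0,1]$ such that, for all $t\ge2$, $h\ge0$, and $u$,
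$$\sum_{s=t+h}^T|\Sigma^{-1/2}\Psi_{s,t}u|^2\le\sigma^2\phi^{2h}|u|^2.\tag{2}$$
This is no restriction, because $\phi=1$ is allowed. If $\mu_t$ is autoregressive with scalar coefficient $\phi<1$ and innovation covariance $\Omega$, one may take $\sigma^2=\lambda_{\max}(\Sigma^{-1}\Omega)/(1-\phi^2)$. This is the largest stationary variance of the Sharpe ratio of one fixed portfolio.

**Factors.** Write $\Sigma=D+BB^\top$, with $D=\operatorname{diag}(d_i)$ positive definite and $B\in\mathbb R^{N\times k}$. Every $\Sigma$ has such a representation for some $k$. Define
$$\theta_i=1-d_i(\Sigma^{-1})_{ii},\qquad \theta=\max_i\theta_i,\qquad \bar k=\sum_i\theta_i.$$
With $G=D^{-1/2}B$, the $\theta_i$ are the diagonal entries of $G(I+G^\top G)^{-1}G^\top$. Hence $\bar k\le k$. We call the factors *pervasive* if the rows of $G$ stay bounded and the smallest eigenvalue of $G^\top G$ grows linearly with $N$. In that case $\theta=O(1/N)$.

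**Two policies.** Maximizing (1) amounts to minimizing transaction costs plus the tracking errors $\frac\gamma2\beta^t|x_t-x_t^*|_\Sigma^2$. The *relaxed problem* at period $t$ charges only for the expected factor exposure of future tracking errors:
$$\min_{x_t,\dots,x_T}\ \sum_{s=t}^T\Big[\frac\gamma2\beta^s\Big(E_t|x_s-x_s^*|_D^2+|B^\top E_t(x_s-x_s^*)|^2\Big)+\beta^{s-1}E_t\sum_ic_i(x_{is}-x_{i,s-1})\Big].\tag{3}$$
The minimum is over adapted policies. The *decoupled policy* $x^D$ solves (3) once, at $t=1$. The *re-solving policy* $x^R$ solves (3) in every period from its current holdings and makes the first trade.

## 3 General Transaction Costs

### 3.1 The optimal policy and the no-trade region

Define the standardized cost level and the smallest standardized surprise in a target:
$$\bar\kappa=\max_i\frac{\kappa_i}{\beta\sqrt{d_i}},\qquad \omega=\min_{i,\,t\ge2}\gamma\sqrt{d_i\operatorname{Var}_{t-1}(x_{it}^*)}.$$
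Let $\mathcal N$ be a standard normal variable. Set $q=\Pr(|\mathcal N|>2\bar\kappa/\omega)$ if costs are proportional and $\omega>0$, and $q=0$ otherwise. With $\eta=\max\{\rho,\min(q,1-\phi^2)\}$, put
$$H=\min\Big\{(T-1)\bar k,\ \frac{4k}\eta\log\frac6\eta\Big\},\qquad \Delta=\frac{\sigma^2H}{2\gamma}\sum_{t=2}^T\beta^t.\tag{4}$$
The second entry of the minimum is omitted if $\eta=0$.

**Theorem 1.** *Under Assumption 1, the following hold for every starting portfolio.*

1. *For $\lambda_t,\dots,\lambda_T\in\mathbb R^k$, define the single-asset problems*
$$\Phi_i(\lambda)=\min_{x_i}E_t\sum_{s=t}^T\Big[\frac{\gamma d_i}2\beta^s\Big(x_{is}-x_{is}^*+\frac{(B\lambda_s)_i}{d_i}\Big)^2+\beta^{s-1}c_i(x_{is}-x_{i,s-1})\Big].$$
*The solution of (3) consists of their solutions at the maximizer of the strongly concave function*
$$\sum_i\Phi_i(\lambda)-\frac\gamma2\sum_{s=t}^T\beta^s\lambda_s^\top(I+B^\top D^{-1}B)\lambda_s.\tag{5}$$
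*With proportional costs, each asset is traded to the nearest point of a no-trade interval. Given $\lambda$, this interval moves only with time and with the forecasts of that asset's own target.*

2. *The optimal policy satisfies*
$$U(x^O)-U(x^R)+\frac\gamma2E\sum_{t=1}^T\beta^t|x_t^O-x_t^D|_D^2\le\Delta.\tag{6}$$

3. *Let costs be proportional, and let $\hat x(x)$ solve (3) for $t=1$ with $x_1$ fixed at $x$. The first-period no-trade region of $x^R$ is*
$$\mathcal R=\Big\{x:\ \Big|\Big(\gamma\Sigma\sum_{s=1}^T\beta^sE[\hat x_s(x)-x_s^*]\Big)_i\Big|\le\kappa_i\ \text{ for all } i\Big\},\tag{7}$$
*and from outside $\mathcal R$ the policy trades to its boundary. Both $\mathcal R$ and the optimal first-period no-trade region $\mathcal R^O$ are homeomorphic to $\prod_i[-\kappa_i,\kappa_i]$. Their Hausdorff distance in the norm $|\cdot|_\Sigma$ is at most $\sqrt{2\Delta/(\beta\gamma)}$.*

Program (5) has at most $kT$ variables, and evaluating it requires $N$ separate single-asset problems. Suppose that $\mu_t$ is a sum of independent vector autoregressions with scalar coefficients. Each single-asset problem then has one state variable for the holding and one for each autoregression, whatever $N$ is. Throughout, we take these problems to be solved exactly.

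Inequality (6) describes the optimal policy as well as the loss of $x^R$. With proportional costs, the optimal holdings follow $N$ separate interval rules, up to a squared error whose sum over all assets is controlled by $\Delta$.

To see the scale of the bound, let $\mu_t$ be autoregressive with coefficient $\phi\in[0,1)$ and innovation covariance $s^2D$, where $s>0$. We can take $\sigma^2=s^2/(1-\phi^2)$ for every $N$. Without costs, these forecasts are worth at least $s^2(N-k)/(2\gamma)$ in each period after the first. The error per period in (6) is $\sigma^2H/(2\gamma)$, which does not grow with $N$.

### 3.2 Special cases and comparative statics

The error is zero when $\Sigma=D$, which gives a box as in Liu (2004). It is also zero when $\sigma=0$, which includes the setting of DMN.

**Corollary 1** (Theorem 1 of DMN). *If $\mu_t$ is a deterministic constant and $c_i(u)=\kappa|u|$, then $x^O=x^R=x^D$, and this policy trades only in the first period. The trade is the $|\cdot|_\Sigma$-projection of $x_0$ onto*
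$$\mathcal R=\mathcal R^O=\Big\{x:\ \|\Sigma(x-x^*)\|_\infty\le\frac{\kappa}{\gamma\sum_{t=1}^T\beta^t}\Big\}.$$

For $\rho>0$, the quantity $H$ is bounded uniformly in the horizon and in the level of costs. For $\rho=0$, it is still bounded uniformly in the horizon if costs are proportional, $\omega>0$, and $\phi<1$. That bound deteriorates quickly as $\bar\kappa/\omega$ grows.

The constant in (6) cannot be lowered, nor can the linear dependence on $k$ be improved.

**Proposition 1.** *For every $k\ge1$ and $\sigma>0$, there are instances with $T=2$ and proportional costs in which the ratio of the two sides of (6) is arbitrarily close to one, and $H$ is arbitrarily close to $k$.*

## 4 Proportional Transaction Costs in Large Markets

Theorem 1 rests on a bound for the cost that the relaxed problem ignores. In a large market this cost hardly depends on the current holdings, so ignoring it hardly distorts the investor's decisions. We prove this under the following condition.

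**Assumption 2.** *Costs are proportional, $\omega>0$, and $\operatorname{Cov}_{t-1}(x_{it}^*,x_{is}^*)\ge0$ for all $i$ and $2\le t\le s\le T$.*

The last requirement is what we call non-reversal: a positive surprise in an asset's target does not, on average, lower its later targets. It holds for sums of independent vector autoregressions with nonnegative scalar coefficients.

**Theorem 2.** *Under Assumptions 1 and 2, there is a constant $C$ such that:*

1. *For every starting portfolio, $U(x^O)-U(x^R)\le C\theta/\gamma$.*
2. *For every starting portfolio, $E\sum_t\beta^t|x_t^O-x_t^R|_\Sigma^2\le C\theta/\gamma^2$.*
3. *The Hausdorff distance between $\mathcal R$ and $\mathcal R^O$ in the norm $|\cdot|_\Sigma$ is at most $C\sqrt\theta/\gamma$.*

*The constant depends only on $T$, $k$, $\rho$, upper bounds for $\sigma$ and $\bar\kappa$, and a positive lower bound for $\omega$.*

In the example of Section 3.1 we have $\omega\ge s(1-\theta)$. With pervasive factors, proportional costs with bounded $\bar\kappa$, and the other parameters fixed, the total loss is therefore $O(1/N)$. The two no-trade regions are then $O(N^{-1/2})$ apart.

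## 5 Conclusions

With Gaussian forecasts, a constant factor covariance matrix, and asset-by-asset costs, the multiperiod problem reduces to single-asset problems and one concave program, up to an explicit error. The error is zero in the iid case of DMN and is $O(k)$ for a given horizon and size of forecast revisions. Under the conditions of Theorem 2, with pervasive factors, the loss from re-solving is $O(1/N)$.

These are error bounds, not a closed form for the optimal policy. The constant in Theorem 2 may be large for long horizons or high costs. We have not shown that the rate $1/N$, or the dependence of $H$ on $T$ and $\eta$, is best possible.

## A Proofs of all results

### Notation

Rescale by $\xi_t=\gamma D^{1/2}x_t$ and $m_t=\gamma D^{1/2}x_t^*$. Put
$$S=I+GG^\top,\qquad K=G(I+G^\top G)^{-1/2},\qquad \tilde c_i(u)=\frac\gamma\beta\, c_i\Big(\frac u{\gamma\sqrt{d_i}}\Big).$$
Then $\|K\|<1$, row $K_i$ has squared length $\theta_i$, and
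$$S^{-1}=I-KK^\top,\qquad K(I-K^\top K)^{-1}K^\top=GG^\top.$$
Proportional costs become $\tilde c_i(u)=\tilde\kappa_i|u|$, with $\tilde\kappa_i=\kappa_i/(\beta\sqrt{d_i})\le\bar\kappa$.

Up to a constant, $-\gamma U$ equals $\ell(\xi)=E\sum_t\ell_t(\xi_{t-1},\xi_t)$, where
$$\ell_t(a,a')=\beta^t\Big[\tfrac12|a'-m_t|_S^2+\sum_i\tilde c_i(a_i'-a_i)\Big].$$
Strong convexity gives, for every policy,
$$\ell(\xi)-\ell(\xi^O)\ge\tfrac12E\sum_t\beta^t|\xi_t-\xi_t^O|_S^2.\tag{A1}$$

When a starting period $t$ and an inherited portfolio $a$ are fixed, let $n=T-t+1$ and label period $t+j$ by $j=0,\dots,n-1$. Processes and deterministic paths carry the inner product $\langle y,y'\rangle=E\sum_j\beta^jy_j^\top y_j'$, with norm $\|\cdot\|$ and adjoint $*$. The matrices $G$, $K$, and $S$ act period by period. We write
$$\mathcal C(\xi)=E\sum_j\beta^j\sum_i\tilde c_i(\xi_{ij}-\xi_{i,j-1}),\qquad \xi_{-1}=a.$$

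### Proof of Theorem 1

**Part 1.** For any adapted square-integrable target $m$, we claim that
$$\begin{aligned}&\min_\xi\Big\{\tfrac12\|\xi-m\|^2+\tfrac12\|G^\top E(\xi-m)\|^2+\mathcal C(\xi)\Big\}\\&\quad=\max_\lambda\Big\{\min_\xi\big[\tfrac12\|\xi-m+G\lambda\|^2+\mathcal C(\xi)\big]-\tfrac12\langle\lambda,(I+G^\top G)\lambda\rangle\Big\},\end{aligned}\tag{A2}$$
where $\lambda$ ranges over deterministic paths.

The inequality $\ge$ follows from $\frac12\|b\|^2\ge\langle\lambda,b\rangle-\frac12\|\lambda\|^2$ with $b=G^\top E(\xi-m)$. Now let $\hat\xi$ minimize the left side, and take $\lambda=G^\top E(\hat\xi-m)$. The smooth parts of the two objectives have the same value and gradient at $\hat\xi$. Hence $\hat\xi$ minimizes both, and equality holds.

The inner minimum is a Moreau envelope, so it is convex in the target and has a 1-Lipschitz gradient. The function maximized in (A2) is therefore strongly concave. The inner minimum also separates across assets, and undoing the scaling gives (5).

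For one asset, let $\pi=(\pi_j,\dots,\pi_{n-1})$ be the forecast at $j$ of its shifted target. Let $\zeta_j$ be the revision of this forecast caused by $\varepsilon_{t+j}$. The dynamic program is $g_n=0$ and
$$\begin{aligned}f_j(a,\pi)&=\tfrac12(a-\pi_j)^2+\beta Eg_{j+1}(a,\pi_{>j}+\zeta_{j+1}),\\ g_j(a,\pi)&=\min_{a'}\{f_j(a',\pi)+\tilde c_i(a'-a)\}.\end{aligned}\tag{A3}$$
Each $f_j$ is strongly convex in $a$. With proportional costs, the best $a'$ is the projection of $a$ onto the interval between the minimizers of $f_j(a',\pi)\pm\tilde\kappa_ia'$. This proves Part 1.

**Part 2.** Let $W_t(a)$ be $\gamma$ times the value of (3) when $\xi_{t-1}=a$. Define $Q_t(a)$ in the same way, still using $E_t$, but with $\xi_t=a$ and the sum restricted to $s>t$. Then $Q_T=0$. Because $\xi_t-m_t$ is known at $t$,
$$W_t(a)=\min_{a'}\{\ell_t(a,a')+Q_t(a')\},$$
and $\xi^R$ attains this minimum. Set
$$\Gamma_t(a)=E_{t-1}W_t(a)-Q_{t-1}(a).$$
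The functions $W_t$ and $Q_t$ are nonnegative and bounded by the loss from not trading, so they grow at most quadratically. In particular, $\xi^R$ is square-integrable. Telescoping gives, for every policy,
$$\ell(\xi)\ge W_1(\xi_0)+E\sum_{t=2}^T\Gamma_t(\xi_{t-1}),\quad\text{with equality for }\xi^R.\tag{A4}$$

To bound $\Gamma_t$, fix $t\ge2$, the history before $t$, and $a$. Define $(Au)_j=D^{1/2}\Sigma^{-1}\Psi_{t+j,t}u$. By (2),
$$\sum_{j\ge h}|(Au)_j|_S^2\le\sigma^2\phi^{2h}|u|^2,\qquad AA^*\preceq\sigma^2S^{-1}.\tag{A5}$$

For $\tau\in[0,1]$, replace $\varepsilon_t$ by $z+\sqrt{1-\tau}\,\varepsilon_t$, and write the resulting target as $m^\tau+Az$. Let $w(\tau,z)$ be the value of (A2) for this target. Then $w(0,0)=\beta^{-t}Q_{t-1}(a)$ and $w(1,\varepsilon_t)=\beta^{-t}W_t(a)$. For a deterministic path $P$, define
$$F(\tau,P)=\min_\xi\big\{\tfrac12\|\xi-m^\tau-P\|^2+\mathcal C(\xi)\big\}=\sum_iF_i(\tau,P_i).$$
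After a linear change of $\lambda$, (A2) reads
$$w(\tau,z)=\max_\lambda L(\tau,z,\lambda),\qquad L(\tau,z,\lambda)=F(\tau,Az-K\lambda)-\tfrac12\|\lambda\|^2.$$

**Lemma 1.** *Suppose that $F(\tau,\cdot)$ is $C^2$ for each $\tau<1$. At the maximizing $\lambda$, put*
$$X=\nabla^2F(\tau,Az-K\lambda),\qquad Y=I-K^\top XK,\qquad M(\tau,z)=A^*XKY^{-1}K^\top XA.$$
*If $Z$ is a standard Brownian motion, then*
$$\Gamma_t(a)=\frac{\beta^t}2\int_0^1E\operatorname{tr}M(\tau,Z_\tau)\,d\tau.\tag{A6}$$
*Moreover, $0\preceq M\preceq\sigma^2I$, $\operatorname{rank}M\le kn$, and $\operatorname{tr}M\le\sigma^2n\bar k$.*

*Proof.* The Moreau envelope satisfies $0\preceq X\preceq I$. Hence $-L_{\lambda\lambda}=Y\succeq I-K^\top K\succ0$.

The shock $\varepsilon_t$ is observed before any trade, and the objective defining $F$ is an expectation. Therefore
$$F(\tau,P)=EF(1,P+\sqrt{1-\tau}\,A\varepsilon_t).$$
For $\tau<\tau'<1$, the function $F(\tau,\cdot)$ is thus a Gaussian average of $F(\tau',\cdot)$, whose Hessian is bounded and continuous. It follows that $L_\tau$ and the second derivatives of $L$ in $(z,\lambda)$ are jointly continuous for $\tau<1$, and that $L_\tau+\frac12\operatorname{tr}L_{zz}=0$.

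The envelope and implicit function theorems give $w_\tau=L_\tau$ and $w_{zz}=L_{zz}+M$. Hence $w_\tau+\frac12\operatorname{tr}w_{zz}=\frac12\operatorname{tr}M$. The function $w$ has a bounded Hessian, grows at most quadratically, and is continuous up to $\tau=1$. Itô's formula yields (A6).

Let $R=K^\top XK=I-Y$. The nonzero eigenvalues of $M$ are those of $Y^{-1/2}K^\top XAA^*XKY^{-1/2}$. By (A5), $S^{-1}=I-KK^\top$, and $X^2\preceq X$, this operator is at most
$$\sigma^2Y^{-1/2}(R-R^2)Y^{-1/2}=\sigma^2R\preceq\sigma^2K^\top K.$$
On the $kn$-dimensional space of paths, $K^\top K$ has norm below one and trace $n\bar k$. ∎

**Lemma 2.** *Under Assumption 1, $0\le\Gamma_t(a)\le\beta^t\sigma^2H/2$.*

*Proof. Step 1: smoothing.* Convolve each $\tilde c_i$ with a smooth even density supported on $[-\delta,\delta]$. For exponents $p\in[1,2]$,
$$0\le|u+e|^p+|u-e|^p-2|u|^p\le2|e|^p.$$
The smoothed costs are therefore convex, have bounded second derivatives, and converge uniformly as $\delta\to0$. Hence $\Gamma_t(a)$ converges too. It suffices to treat smoothed costs, with a positive $q$ replaced by $\Pr(|\mathcal N|>(2\bar\kappa+\delta)/\omega)$.

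The minimizer in $F$ solves $\xi+\nabla\mathcal C(\xi)=m^\tau+P$. Let $\alpha_{ij}=\tilde c_i''(\xi_{ij}-\xi_{i,j-1})$. For a deterministic path $v$, let $y$ be the unique adapted minimizer of
$$\mathcal T_v(y)=\|y-v\|^2+E\sum_j\beta^j\sum_i\alpha_{ij}(y_{ij}-y_{i,j-1})^2,\qquad y_{-1}=0.$$
It is linear in $v$.

By dominated convergence, $\xi+ey$ satisfies the first-order equation at $P+ev$ up to a residual of norm $o(e)$. Since $I+\nabla\mathcal C$ is strongly monotone, $y$ is the derivative of $\xi$ in direction $v$. It depends continuously on $P$, because $\alpha$ is bounded and continuous in probability. As $\nabla F=E(m^\tau+P-\xi)$, the function $F(\tau,\cdot)$ is $C^2$, with
$$\langle v,Xv\rangle=\langle v,v-Ey\rangle=\min\mathcal T_v.$$
Lemma 1 now gives the first entry of $H$. For the second, assume $\eta>0$.

*Step 2: a variational bound.* Let $|u|=1$ and $v=Au$. For every adapted square-integrable $\tilde y$,
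$$\begin{aligned}u^\top Mu+\mathcal T_v(y)&=\max_\lambda\big\{\langle v-K\lambda,X(v-K\lambda)\rangle-\|\lambda\|^2\big\}\\&\le\max_\lambda\big\{\mathcal T_{v-K\lambda}(\tilde y)-\|\lambda\|^2\big\}\\&=\mathcal T_v(\tilde y)+\|G^\top(E\tilde y-v)\|^2.\end{aligned}\tag{A7}$$
For each $0\le h<n$, we will find a subspace of codimension at most $k(h+1)$ whose unit vectors satisfy
$$u^\top Mu\le4\sigma^2\eta^{-2}e^{-\eta h/2}.\tag{A8}$$
Truncating $y_i$ at $\pm\max_j|v_{ij}|$ does not increase $\mathcal T_v$. By uniqueness, $|y_{ih}|\le\max_j|v_{ij}|$. Summing squares and using (A5) gives $|y_h|\le\sigma$.

*Step 3: the case $\eta=\rho$.* Take $\tilde y_j=y_{\min(j,h)}$. Impose on $u$ the linear conditions $G^\top(Ey_j-v_j)=0$ for $j<h$, and $G^\top Ey_h=0$. Then (A7) gives
$$u^\top Mu\le\sum_{j\ge h}\beta^j\big(E|y_h-v_j|^2+|G^\top v_j|^2\big)\le\frac{4\sigma^2\beta^h}\rho,$$
which implies (A8).

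*Step 4: the case $\eta=\min(q,1-\phi^2)$.* The original costs are now proportional. Thus $|\tilde c_i'|\le\bar\kappa$, and $\tilde c_i''$ vanishes outside $[-\delta,\delta]$. The first-order equation gives $|\xi_{ij}-m_{ij}^\tau-P_{ij}|\le2\bar\kappa$. The event $\mathcal E_{ij}=\{\alpha_{ij}=0\}$ therefore occurs whenever
$$|m_{ij}^\tau+P_{ij}-\xi_{i,j-1}|>2\bar\kappa+\delta.$$
For $j\ge1$, this has probability at least $q$ given the past.

Let $l=\lfloor h/2\rfloor$. If $\mathcal E_{ij}$ occurs for some $j\in(l,h]$, truncate $y_i$ at $\pm\max_{j>l}|v_{ij}|$ from the first such date onward. This change is adapted and does not increase $\mathcal T_v$, because the increment at that date is free. Hence $y_{ih}$ already obeys this bound, except with probability at most $(1-q)^{h-l}$. By (A5),
$$E|y_h|^2\le\sigma^2\big[(1-q)^{h-l}+\phi^{2(l+1)}\big]\le2\sigma^2e^{-\eta h/2}.$$

Set $\tilde y_j=y_j$ for $j\le h$. For $j>h$, set $\tilde y_{ij}=\tilde y_{i,j-1}$ off $\mathcal E_{ij}$. On $\mathcal E_{ij}$, set $\tilde y_{ij}$ equal to the constant $r_{ij}$ that makes $E\tilde y_{ij}=0$. All these increments are free in $\mathcal T_v$.

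The Cauchy–Schwarz inequality gives $E\tilde y_{i,h+1}^2\le Ey_{ih}^2/q$. For $j>h+1$ we have $r_{ij}=E[\tilde y_{i,j-1}\mid\mathcal E_{ij}]$, so
$$E\tilde y_{i,j-1}^2-E\tilde y_{ij}^2=E\big[(\tilde y_{i,j-1}-r_{ij})^2\mathbf 1_{\mathcal E_{ij}}\big]\ge qE(\tilde y_{i,j-1}-r_{ij})^2\ge qE\tilde y_{i,j-1}^2.$$
Consequently $\sum_{j>h}E|\tilde y_j|^2\le q^{-2}E|y_h|^2$.

Impose $G^\top(Ey_j-v_j)=0$ for $j\le h$. Since $E\tilde y_j=0$ afterward, (A7) gives
$$u^\top Mu\le\sum_{j>h}\big(E|\tilde y_j|^2+|v_j|_S^2\big)\le3\sigma^2\eta^{-2}e^{-\eta h/2}.$$
This proves (A8).

*Step 5: summing the eigenvalues.* By the min-max principle, (A8) bounds every eigenvalue of $M$ after the largest $k(h+1)$. Together with $M\preceq\sigma^2I$ and $\operatorname{rank}M\le kn$, this yields
$$\operatorname{tr}M\le k\sigma^2\Big[2+\int_0^\infty\min\big(1,4\eta^{-2}e^{-\eta h/2}\big)\,dh\Big]=k\sigma^2\Big[2+\frac2\eta+\frac4\eta\log\frac2\eta\Big]\le\frac{4k\sigma^2}\eta\log\frac6\eta.$$
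The lemma follows from (A6). ∎

Lemma 2 and (A4) give $\ell(\xi^R)\le W_1(\xi_0)+\gamma\Delta$. By Jensen's inequality, $\ell$ dominates the relaxed objective, which is strongly convex and minimized by $\xi^D$. Hence
$$\ell(\xi^O)\ge W_1(\xi_0)+\tfrac12E\sum_t\beta^t|\xi_t^O-\xi_t^D|^2.$$
Subtracting and dividing by $\gamma$ proves (6).

**Part 3.** The first portfolio of $\xi^R$ minimizes $f^R(a)+\beta\sum_i\tilde\kappa_i|a_i-\xi_{i0}|$, where
$$f^R(a)=\frac\beta2|a-m_1|_S^2+Q_1(a).$$
The same holds for $\xi^O$, with a function $f^O$ that uses the exact continuation value. Both functions are strongly convex.

Fix the later trades at their optimal values for $a$, and let the first portfolio vary. This gives a quadratic majorant of $f^R$ that touches it at $a$, and likewise for $f^O$. Both functions are therefore differentiable, and
$$\nabla f^R(a)=S\sum_s\beta^sE(\hat\xi_s-m_s),$$
where $\hat\xi$ is the rescaled $\hat x(x)$.

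For $f=f^R$ or $f^O$, the first-order conditions show that the chosen portfolio always lies in $\{a:|\partial_if(a)|\le\beta\tilde\kappa_i\text{ for all }i\}$. It equals $\xi_0$ exactly when $\xi_0$ lies in this set, and otherwise some inequality is tight. For $f^R$, undoing the scaling gives (7). The gradient of a differentiable strongly convex function is a homeomorphism of $\mathbb R^N$, which proves the statements about shape and boundary.

If $x_0$ lies in one of the two regions, the corresponding policy stays at $x_0$, while the other policy ends in its own region. The Hausdorff distance is thus at most
$$\sup_{x_0}|x_1^R-x_1^O|_\Sigma.\tag{A9}$$
By (A1) and (6), this is at most $\sqrt{2\Delta/(\beta\gamma)}$. ∎

### Proof of Corollary 1

We may take $\sigma=0$, so (6) and (A1) show that the three policies coincide. They are deterministic by Jensen's inequality. Let $\bar x=\sum_t\beta^tx_t^O/\sum_t\beta^t$. Then
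$$\bar x-x_0=\sum_tw_t(x_t^O-x_{t-1}^O),\qquad w_t=\frac{\sum_{s=t}^T\beta^s}{\sum_{s=1}^T\beta^s}\le\beta^{t-1}.$$
Trading once to $\bar x$ therefore costs no more than $x^O$, and by concavity it earns no less. By uniqueness, $x_t^O=\bar x$ for all $t\ge1$.

Thus $\bar x$ minimizes $\frac\gamma2(\sum_t\beta^t)|x-x^*|_\Sigma^2+\kappa\|x-x_0\|_1$. Consider the cube of radius $\kappa/(\gamma\sum_t\beta^t)$. The optimality condition says that $\Sigma(\bar x-x^*)$ lies in this cube and that $x_0-\bar x$ lies in its normal cone there. This is also the condition for the stated projection. ∎

### Proof of Proposition 1

Take $N=2$, $k=1$, $\gamma=1$, $D=I$, and $B=(b_1,b_2)^\top$. Let $x_0=\mu_1=0$, $\mu_2=\sigma\Sigma^{1/2}\varepsilon_2$, and $\kappa_1=0$. By sign symmetry and uniqueness, the first-period portfolios and the multiplier $\lambda$ are zero.

Write $x_2^*=(u_1,u_2)$. Under either policy, the second-period holding of asset 2 is a soft-thresholded version of $u_2$. As $\kappa_2\to\infty$, we therefore have in $L^2$
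$$x_2^D\to(u_1,0),\qquad x_2^O\to\Big(u_1+\frac{b_1b_2}{1+b_1^2}u_2,\ 0\Big).$$
Since $\operatorname{Var}(u_2)=\sigma^2(1+b_1^2)/(1+b_1^2+b_2^2)$,
$$E|x_2^O-x_2^D|^2\to\sigma^2\,\frac{b_1^2}{1+b_1^2}\cdot\frac{b_2^2}{1+b_1^2+b_2^2}.$$
Let $b_2\to\infty$ and then $b_1\to\infty$. This limit tends to $\sigma^2$ and $H=\bar k$ tends to one, so both sides of (6) tend to $\beta^2\sigma^2/2$. For general $k$, take $k$ independent copies. ∎

### Proof of Theorem 2

We keep the notation above and work with the unsmoothed costs. The letter $C$, whose value may change, and the positive constants $\delta_0,\delta_1,\delta_2$ depend only on the quantities listed in the theorem.

**Lemma 3.** *For $\tau<1$, the function $F_i$ is $C^2$ jointly in $(a_i,P_i)$. Its Hessian is bounded by $C$ and is Lipschitz with constant $C/\sqrt{1-\tau}$. The block $X_i=\nabla^2_{P_i}F_i$ satisfies*
$$I-X_i\succeq\delta_0\Pr\big(|a_i-m_{i0}^\tau-P_{i0}|>2\bar\kappa\big)\,I.\tag{A10}$$

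*Proof.* Use (A3), and write $\kappa=\tilde\kappa_i$ and $\psi_j=\partial_af_j$. We show by backward induction that $f_j$ has a bounded Lipschitz Hessian and that
$$\partial_a\psi_j\ge1,\qquad \partial_{\pi_j}\psi_j=-1,\qquad \nabla_\pi\psi_j\le0,\qquad |\psi_j-(a-\pi_j)|\le\kappa.\tag{A11}$$
This is clear for $j=n-1$. Assume it for $j$.

The minimizer $a'$ in (A3) is the projection of $a$ onto $\{|\psi_j(\cdot,\pi)|\le\kappa\}$, so it is Lipschitz in $(a,\pi)$. We have $\nabla g_j(a,\pi)=\nabla f_j(a',\pi)$. In particular, $\nabla g_j$ is Lipschitz, and $\partial_ag_j$ is $\psi_j$ truncated to $[-\kappa,\kappa]$. Where $|\psi_j(a,\pi)|\ne\kappa$, implicit differentiation gives
$$\nabla^2g_j(a,\pi)=\nabla^2f_j(a',\pi)-\mathbf 1_{\{|\psi_j(a,\pi)|>\kappa\}}\frac{\nabla\psi_j\nabla\psi_j^\top}{\partial_a\psi_j}(a',\pi).\tag{A12}$$

Regress $\zeta_j$ on its first entry. By Assumption 2, $\zeta_j=e\mathcal N+\zeta'$, where $\zeta'$ is independent of $\mathcal N$, the vector $e$ is nonnegative, and its first entry is at least $\omega$. For $0<s\le1$, (A11) shows that $\psi_j(a,\pi+s\zeta_j)$ decreases in $\mathcal N$ at rate at least $s\omega$. Its density is therefore at most $1/(s\omega)$.

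It follows that (A12) holds almost surely at $(a,\pi+s\zeta_j)$. Moving $(a,\pi)$ by a distance $r$ changes the indicator with probability at most $Cr/s$. The other factors in (A12) are bounded and Lipschitz. By dominated convergence, $Eg_j(a,\pi+s\zeta_j)$ has Hessian $E\nabla^2g_j$, which is bounded and is Lipschitz with constant $C/s$.

Taking $s=1$ proves the regularity of $f_{j-1}$, and (A11) for $j-1$ follows from $\psi_{j-1}=a-\pi_{j-1}+\beta E\partial_ag_j$. This closes the induction. Since
$$F_i(\tau,P_i)=Eg_0\big(a_i,\ Em_i^\tau+P_i+\sqrt{1-\tau}\,\zeta_0\big),$$
taking $s=\sqrt{1-\tau}$ proves the regularity of $F_i$.

For (A10), define the quadratic forms
$$J_j(u)=\sum_{r\ge j}\beta^{r-j}u_r^2-u^\top(\nabla_\pi^2g_j)u,\qquad J_n=0.$$
By (A12),
$$J_j(u)=\beta EJ_{j+1}(u_{>j})+\mathbf 1_{\{|\psi_j(a,\pi)|>\kappa\}}\frac{(u^\top\nabla_\pi\psi_j)^2}{\partial_a\psi_j},$$
where $EJ_{j+1}$ and the derivatives are evaluated at the holding $a'$.

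Suppose that $EJ_{j+1}\ge C^{-1}|u_{>j}|^2$ at every state. We have $u^\top\nabla_\pi\psi_j=-u_j+O(|u_{>j}|)$ and $\partial_a\psi_j\le C$. Also, $|a-\pi_j|>2\bar\kappa$ implies $|\psi_j|>\kappa$. Hence
$$J_j(u)\ge C^{-1}\mathbf 1_{\{|a-\pi_j|>2\bar\kappa\}}|u|^2.$$
For $j\ge1$, averaging over $\zeta_j$ gives $EJ_j\ge C^{-1}q|u|^2$, which continues the induction. For $j=0$, averaging over $\sqrt{1-\tau}\,\zeta_0$ gives (A10). ∎

**Lemma 4.** *For every history and all $a,a'\in\mathbb R^N$,*
$$|\Gamma_t(a)-\Gamma_t(a')|\le C\big(\sqrt\theta\,|a-a'|+\theta\big).$$

*Proof.* Lemma 3 allows us to apply Lemma 1. If $\theta=0$, then $K=0$ and $\Gamma_t=0$. Otherwise put $r=\theta^{-1/2}$. Since $0\le\Gamma_t\le C$, we may assume that $|a-a'|\le\delta_2r$, where $\delta_2$ is chosen below. Fix $\tau<1$.

*Step 1: curvature of the dual.* Let $\bar\lambda$ maximize $L(0,0,\cdot)$ for the portfolio $a$. On the ball $\mathcal B=\{\|\lambda-\bar\lambda\|\le r\}$, we have $|K_i(\lambda_0-\bar\lambda_0)|\le1$ for all $i$.

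Choose a 1-Lipschitz function $\chi:\mathbb R\to[0,1]$ that is zero for $|u|\le2\bar\kappa+1$ and one for $|u|\ge2\bar\kappa+2$. Put
$$\chi_i(z)=E\chi\big(a_i-m_{i0}^\tau-(Az)_{i0}+K_i\bar\lambda_0\big),\qquad \Xi(z)=K^\top\operatorname{diag}(\chi_i(z))K.$$
By (A10), throughout $\mathcal B$,
$$-L_{\lambda\lambda}\succeq I-K^\top K+\delta_0\Xi(z).$$
The vector $Z_\tau+\sqrt{1-\tau}\,\varepsilon_t$ is standard Gaussian, so $E\chi_i(Z_\tau)\ge\Pr(|\mathcal N|>(2\bar\kappa+2)/\omega)$. Therefore, for some $\delta_1>0$,
$$I-K^\top K+\delta_0E\Xi(Z_\tau)\succeq2\delta_1I.$$

In the Frobenius norm,
$$\|\Xi(z)-\Xi(z')\|_F^2\le\sum_i\theta_i\big(\chi_i(z)-\chi_i(z')\big)^2\le\theta\sigma^2|z-z'|^2.$$
The Gaussian Poincaré inequality states that an $s$-Lipschitz function of a standard Gaussian vector has variance at most $s^2$. Each of the $k^2$ entries of $\Xi(Z_\tau)$ thus has variance at most $\theta\sigma^2$. By Chebyshev's inequality, $-L_{\lambda\lambda}\succeq\delta_1I$ throughout $\mathcal B$, except with probability at most $C\theta$.

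*Step 2: location of the maximizer.* The vector $\nabla_\lambda L(\tau,z,\bar\lambda)$ is $\sigma$-Lipschitz in $z$. Its mean at $z=Z_\tau$ is $\nabla_\lambda L(0,0,\bar\lambda)=0$, so its second moment is at most $kn\sigma^2$. Its norm is therefore at most $\delta_1r/3$, except with probability at most $C\theta$.

Outside these two exceptional events, concavity places the maximizer $\lambda$ within $r/3$ of $\bar\lambda$, and $Y\succeq\delta_1I$ there. Repeat the argument for $a'$, marking its quantities with primes. We obtain an event of probability at least $1-C\theta$ on which both sets of conclusions hold.

*Step 3: comparison.* Work on this event. Lemma 3 gives $\|\nabla_\lambda L-\nabla_\lambda L'\|\le C|a-a'|$ everywhere. The function $L$ is concave, and it is $\delta_1$-strongly concave within distance $2r/3$ of $\lambda$. Hence
$$\delta_1\min\{\|\lambda-\lambda'\|,\ 2r/3\}\le\|\nabla_\lambda L(\lambda')\|\le C|a-a'|.$$
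For $\delta_2$ small enough, this implies $\|\lambda-\lambda'\|\le C|a-a'|$.

Because $X$ is block diagonal across assets, Lemma 3 gives
$$\|(X-X')K\|_F^2=\sum_i\theta_i\|X_i-X_i'\|_F^2\le\frac{C\theta}{1-\tau}\big(|a-a'|^2+\|K(\lambda-\lambda')\|^2\big)\le\frac{C\theta}{1-\tau}|a-a'|^2.$$
Now $\operatorname{tr}M=\operatorname{tr}[Y^{-1}(XK)^*AA^*(XK)]$, with $Y=I-K^\top(XK)$. This is a trace in dimension $kn$. The operators $A$, $K$, $X$, $X'$, $Y^{-1}$, and $(Y')^{-1}$ all have norm at most $C$. Thus
$$|\operatorname{tr}M-\operatorname{tr}M'|\le C\|(X-X')K\|_F\le\frac{C\sqrt\theta\,|a-a'|}{\sqrt{1-\tau}}.$$
Off the event, Lemma 1 bounds the difference by $\sigma^2nk$. Taking expectations and integrating over $\tau$ in (A6) proves the lemma. ∎

To finish, let $d^2=E\sum_t\beta^t|\xi_t^R-\xi_t^O|_S^2$. By (A1), (A4), Lemma 4, and the Cauchy–Schwarz inequality,
$$\tfrac12d^2\le\ell(\xi^R)-\ell(\xi^O)\le E\sum_{t=2}^T\big[\Gamma_t(\xi_{t-1}^R)-\Gamma_t(\xi_{t-1}^O)\big]\le C(\sqrt\theta\,d+\theta).$$
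Hence $d^2\le C\theta$ and $\ell(\xi^R)-\ell(\xi^O)\le C\theta$. Undoing the scaling proves Parts 1 and 2. These bounds are uniform in $x_0$, so (A9) gives Part 3. ∎
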